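# How Far Back Must Trees with Attention Look?

Claude

*Autonomous unpublished manuscript*

## Abstract

A node of a Set-Tree may operate on a subset of the input that was selected by any of its ancestors. To keep training affordable, implementations offer it only the last $h$ ancestors. We determine the worst-case cost of this restriction in depth, up to absolute constants and for every $h$. Reproducing an unrestricted tree of depth $D\ge h$ with a single restricted tree takes depth $\Theta(D^2/h)$. Reproducing it with a sum of restricted trees takes depth $\Theta(D^{1+1/h}/\min\{h,\lceil(\log D)/h\rceil\})$. Hence the smallest window that costs only a constant factor is linear in $D$ for a tree and logarithmic for an ensemble. The lower bounds use binary features and assume nothing about how the restricted model works. We also show that two suitably spaced ancestors give ensembles depth $O(D\log D)$, whereas the last two give $\Theta(D^{3/2})$.

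## 1. Introduction

Many prediction tasks have records that are sets of items. Set-Trees (Hirsch & Gilad-Bachrach, 2021) adapt decision trees to such records. Each node tests a statistic of one feature and selects a subset of the items, called an attention-set. Later nodes may work on this subset instead of the whole record. A path in the tree therefore builds up a memory of subsets.

Searching this memory is expensive during training. Hirsch & Gilad-Bachrach therefore let a node use only the sets generated by its last few ancestors, five in their experiments. We call this number the *window* and denote it by $h$. Sets that leave the window can be recomputed, so no set-function is lost. The question is how much deeper the trees must become.

Let $\mathrm{Tree}(D,h)$ be the least depth at which a tree with window $h$ can reproduce any given Set-Tree of depth at most $D$. Let $\mathrm{Ens}(D,h)$ be the same quantity when finite sums of trees, the form used in boosting, are allowed. We prove that for $D\ge2$ and $1\le h\le D$,

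$$\mathrm{Tree}(D,h)=\Theta\!\left(\frac{D^2}{h}\right),\qquad \mathrm{Ens}(D,h)=\Theta\big(\Psi(D,h)\big),\qquad \Psi(D,h):=\frac{D^{1+1/h}}{\min\{h,\lceil(\log D)/h\rceil\}}.$$

With a window of five, a single tree needs depth $\Theta(D^2)$ and an ensemble needs $\Theta(D^{6/5})$. The reason for the difference is adaptivity. A single tree discovers which set it needs next only as it runs. An ensemble can assign one tree to each path of the original, and that tree can perform the tests in any order.

The contributions of this work are: (1) Simulations that attain both bounds. (2) A matching lower bound for ensembles, valid for any number of trees and any leaf values, even if only the sign must be correct. (3) A matching lower bound for single trees, valid even against trees that are correct on just 53% of the inputs. (4) A two-ancestor rule under which ensembles lose only a logarithmic factor.

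## 2. Related Work

**Trees with attention.** Hirsch & Gilad-Bachrach (2021) prove that Set-Trees express every function on bounded sets over a finite domain. They introduce the window as a computational device and do not analyze its effect on expressiveness. TREE-G (Bechler-Speicher et al., 2024) carries the mechanism over to graphs and reports that a distance of two suffices in experiments. We know of no earlier bounds for the window, beyond the depth $D^2$ obtained by recomputing every set.

**Pebbling and checkpointing.** Trading memory for recomputation is classical (Paterson & Hewitt, 1970). The closest results concern traversing a chain backwards with few checkpoints, where exponents of the form $1+1/h$ also arise (Griewank, 1992; Matias & Porat, 2003). There the states to be produced and their order are prescribed. A Set-Tree has to reproduce only the final answer. It may reorder tests, evaluate them speculatively, or build different sets and subtract their counts. Our lower bounds cover all of these options. Our path decompositions follow register allocation (Ershov, 1958) and heavy paths (Sleator & Tarjan, 1983). Spaced look-backs are familiar from sparse Transformers (Beltagy et al., 2020).

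**Hiding information.** Our hard inputs combine standard tools: null designs on subcubes (Frankl & Pach, 1983), additive secret sharing, and resilient functions (Chor et al., 1985). We bound weighted sums through their correlation with parity, following Minsky & Papert (1969) and Hajnal et al. (1993).

## 3. Notation and Motivation

A record is a finite multi-set $\mathbf S$ of items in $\mathbb R^d$. Logarithms are to base 2, and all asymptotic constants are absolute. A node of a Set-Tree receives a set $\mathbf S'$, tests whether $|\mathbf S'|^{-\beta}\sum_{x\in\mathbf S'}x_j^\alpha\ge\theta$, and generates

$$A=\{x\in \mathbf S' : x_j^\alpha\ge\theta/|\mathbf S'|^{1-\beta}\},\qquad \bar A=\mathbf S'\setminus A .$$

The set $\mathbf S'$ is either $\mathbf S$ or one of the two sets generated by an ancestor to which the node *points*. The tree has *window $h$* if every pointer goes at most $h$ levels up. One model *reproduces* another if they agree on all records.

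Three special cases will be useful:

- A *filter* on feature $j$ tests whether $\max x_j\ge1$, the case $\alpha=\infty$. It generates $A=\{x\in\mathbf S':x_j\ge1\}$.
- A *mean test* has $\alpha=\beta=1$.
- A *copy* is the size test with $\alpha=\beta=\theta=0$. It generates $A=\mathbf S'$.

The outcome of a node can be ignored by giving it two identical subtrees.

As an example, suppose that $D/2$ nested filters select a set $\mathbf U$. The tree then repeats $D/4$ times the step of filtering $\mathbf U$ once more and testing the result. With window 1, the obvious simulation rebuilds $\mathbf U$ each time and has quadratic depth. With window 2, copies can carry $\mathbf U$ along, and the depth is linear. Nesting this example forces a tree to carry several sets at once.

## 4. Simulation with a Bounded Window

The sets generated along a path of depth $D$ form its *attention forest*. This forest has at most $2D$ vertices, and the parent of a set is the set from which it was generated. The roots are the sets generated from $\mathbf S$. We say "node" for decision trees and "vertex" for these forests.

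An *$h$-schedule* for a forest is a sequence that contains every vertex, in which each entry is a root or has its parent or itself among the preceding $h$ entries. A schedule is executed by a path with window $h$: each entry either repeats the node that generated it or is a copy. This evaluates every test on the original path.

### 4.1. Ensembles

The following lemma builds a schedule by grouping the vertices according to their subtree sizes $n_v$.

**Lemma 1.** *Let $0<s_0\le\dots\le s_h$ satisfy $s_0\le n_v<s_h$ for all $v$. Define the class $i(v)$ by $s_{i(v)-1}\le n_v<s_{i(v)}$. Then there is an $h$-schedule of length at most*

$$\sum_v \frac{h}{i(v)}\cdot\frac{n_v}{s_{i(v)-1}}.$$

*Proof.* We use induction on $h$. The vertices of class $h$ form a subforest that is closed under taking ancestors. Walk to each leaf of this subforest from its root. In the full forest these leaves have disjoint subtrees of size at least $s_{h-1}$, so $v$ lies on at most $n_v/s_{h-1}$ walks. This settles $h=1$.

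Let $h\ge2$. After the first appearance of each class-$h$ vertex $v$, insert an $(h-1)$-schedule for the lower-class subtrees attached to $v$, with a copy of $v$ after every $h-1$ entries. Then $v$ is within reach throughout the insertion and at the entry that follows it. A look-back within the inserted schedule passes at most one new copy, so its length is at most $h$. The copies multiply the inserted length by at most $h/(h-1)$, which turns the factor $(h-1)/i$ into $h/i$. Trees with no class-$h$ vertex are scheduled separately by induction. □

**Theorem 1.** *A Set-Tree of depth $D\ge2$ is a sum of trees with window $h$ and depth $O(\Psi(D,h))$, one for each of its leaves.*

*Proof.* For each leaf, execute a schedule for the attention forest of its path. Output the leaf's value if all outcomes agree with the path, and 0 otherwise. These trees sum to the original. It remains to schedule a forest with at most $n=2D$ vertices.

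Put $\Gamma=4e\,n^{1/h}$ and $m=\min\{h,\lfloor\frac12\log\Gamma\rfloor\}$. Let $t_0=1$. Let $t_i=t_{i-1}\Gamma i/h$ if $\Gamma i/h\ge2^m$, and $t_i=t_{i-1}$ otherwise. At most $h2^m/\Gamma$ factors are omitted, each smaller than $2^m$. Since $m2^m\le\Gamma$, their product is at most $2^h$. Therefore

$$t_h\ge 2^{-h}\,\Gamma^h\,h!/h^h\ge 2^hn .$$

Choose $u$ uniformly from $\{0,\dots,m-1\}$ and apply Lemma 1 with $s_i=2^{-u}t_i$. A vertex $v$ of class $i$ contributes $\Gamma\,2^un_v/t_i<\Gamma$. For fixed $v$ and $i$, these contributions sum over $u$ to at most $2\Gamma$. Distinct thresholds differ by a factor of at least $2^m$, so $v$ takes at most two classes as $u$ varies.

Hence some $u$ gives length at most $4\Gamma n/m$. Finally, $m\ge\frac12\min\{h,\lceil(\log D)/h\rceil\}$. □

### 4.2. Single Trees

A single tree sees its attention forest grow as it runs. It can still maintain evenly spaced checkpoints.

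**Theorem 2.** *For $1\le h\le D$, every Set-Tree of depth $D$ is reproduced by a tree with window $h$ and depth $O(D^2/h)$.*

*Proof.* For $h<8$, recompute each set from $\mathbf S$. Otherwise put $\lambda=\lceil 8D/h\rceil$, and give $\mathbf S$ depth 0 above the roots of the attention forest. Mark a vertex whose depth is a positive multiple of $\lambda$ once it acquires a descendant $\lambda$ levels below. Charge the mark to the $\lambda$ vertices below it on the way to that descendant. No vertex is charged twice, so there are at most $2D/\lambda\le h/4$ marks.

To simulate a node whose sets have depth $t$, walk down from their ancestor at depth $\max\{0,(\lceil t/\lambda\rceil-2)\lambda\}$, and branch on the last outcome. That ancestor is $\mathbf S$ or is already marked. The walk has at most $2\lambda$ steps, and it produces any vertex that becomes marked at this stage.

After each step of a walk, copy the marked set whose latest appearance is oldest. A newly marked set joins this rotation when the walk produces it. Every marked set then reappears within $h/2$ steps, so all pointers are legal. The depth is at most $4\lambda D$. □

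### 4.3. Spaced Look-Backs

The next theorem shows that, for ensembles, consecutive ancestors are a poor use of a small budget.

**Theorem 3.** *Let $s=\lfloor\log 2D\rfloor+1$. Every Set-Tree of depth $D$ is a sum of trees of depth at most $2Ds$ whose pointers go exactly 1 or exactly $s$ levels up.*

*Proof.* Again we schedule one attention forest at a time. Call one largest child of each vertex heavy and the others light. The number $c(v)$ of light edges above $v$ is less than $s$.

Process the vertices in depth-first order, with heavy children last. For each $v$, write a row of $s$ entries in columns $0,\dots,s-1$. Column $c(v)$ holds $v$. The columns before it copy the previous row, and those after it hold any root. The parent of a light child is then one entry back, and the parent of a heavy child is $s$ entries back. □

## 5. Hard Set-Functions

We now construct records that hide bits behind long chains of filters. All features are binary. We identify a multi-set with its vector of multiplicities, and write $\sigma(Q)$ for the sum of a vector $\sigma$ over a set of points $Q$. Let $D$ be large and put $\varepsilon=D^{-3}$.

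### 5.1. Hiding Bits in a Set

Start with a *feature forest* with levels $0,\dots,H$, in which every vertex above level $H$ has $b\ge2$ children. A vertex at level $i$ owns $2\lambda_i$ features, where the $\lambda_i$ are positive integers with $\lambda_i\ge2\lambda_{i+1}$. The forest owns at most $D$ features in total.

There are $n\le D^5$ *targets*. Each target $\ell$ is attached to a leaf and has one further *private* feature. Let $P_\ell$ consist of this feature and all features on the path from the root to that leaf. Let $C_\ell$ be the set of points that equal 1 on $P_\ell$. One last feature is called the *flag*.

**Trades.** A *random trade* for $\ell$ is drawn as follows. Let $W$ contain the private feature of $\ell$ and $\lceil5\log D\rceil$ independent uniform draws from the features of each vertex on its path. Let the point $y$ be 1 on $P_\ell$, 0 on the flag, and uniformly random elsewhere. Put

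$$\sigma=\sum_{U\subseteq W}(-1)^{|U|}\delta_{y\oplus U},$$

where $y\oplus U$ is $y$ with the features in $U$ flipped.

For a subcube $Q$, we have $\sigma(Q)=0$ unless $Q$ fixes all of $W$ and agrees with $y$ on its other fixed features. In particular, $\sigma(C_\ell)=1$ and $\sigma(C_{\ell'})=0$ for $\ell'\ne\ell$. A pair $(Q,j)$ *hits* $\sigma$ if $\sigma(Q\cap\{x_j=0\})$ or $\sigma(Q\cap\{x_j=1\})$ is nonzero.

For each target, fix a list of trades $\sigma_{\ell,1},\dots,\sigma_{\ell,N}$ with the following property. For every collection of at most $D^2$ pairs, the fraction of the list that is hit exceeds the probability that a random trade is hit by at most $\varepsilon$. There are $\exp(O(dD^2))$ such collections. By Hoeffding's inequality, a random list with $N=O(dD^8)=D^{O(1)}$ works.

**Records.** Let $B\ge3$ be an integer. Draw independent uniform bits $z_\ell$ and *shares* $c_{\ell,k}\in\{1,\dots,B\}$. Let $\mathbf S_0=B\sum_{\ell,k}|\sigma_{\ell,k}|$, with absolute values taken entrywise. Let $e_\ell$ be the point that is 1 exactly on $P_\ell$ and the flag. The record is

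$$\mathbf S=\mathbf S_0+\sum_{\ell,k}c_{\ell,k}\,\sigma_{\ell,k}+\sum_\ell\Big(\mathbf S_0(C_\ell)+\sum_kc_{\ell,k}+z_\ell-1\Big)\delta_{e_\ell}.\tag{1}$$

Its multiplicities are nonnegative, and it has at most $B\,D^{O(H+1)}$ items.

Within $C_\ell$, the number of flagged items minus the number of unflagged items is $z_\ell-1$. So the mean of the flag there is at least $1/2$ exactly when $z_\ell=1$. An unrestricted tree can build the attention-sets of all leaves using one filter per forest feature. It can then read any $z_\ell$ with two nodes: a filter on the private feature and a mean test.

### 5.2. What a Tree Learns

Consider any Set-Tree on binary features. Each node $u$ receives $\mathbf S\cap Q_u$, where $Q_u$ is a subcube or is empty, and examines a feature $j_u$. Its outcome, and the rule that defines its attention-sets, are determined by two counts: the numbers of its items with $x_{j_u}=0$ and with $x_{j_u}=1$. This is the only property of the split criteria that we use.

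The *transcript* after $s$ steps lists these counts for the first $s$ nodes visited. It determines the pairs $(Q_u,j_u)$ of those nodes and of the next one. A target is *exposed* once all trades in its list have been hit. It is *faulty* if one of its shares is 1 or $B$. Targets are faulty independently, each with probability at most $2N/B$.

**Lemma 2.** *For each $s$, the choices of $(c,z)$ can be partitioned into cells with the following properties. The transcript after $s$ steps is constant on each cell. Conditioned on a cell, the bits $z_\ell$ are independent. If $\ell$ is unexposed and is not faulty at some point of the cell, then $z_\ell$ is uniform.*

*Proof.* Fix a transcript. For each unexposed $\ell$, take the first $k$ for which $\sigma_{\ell,k}$ has not been hit. Consider the move that flips $z_\ell$ while preserving $c_{\ell,k}+z_\ell$. It is allowed if the share stays in $\{1,\dots,B\}$, which is always so when $\ell$ is not faulty.

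By (1), the move changes $\mathbf S$ by $\pm\sigma_{\ell,k}$, so it preserves the transcript. Each move is its own inverse, and moves of different targets act on different coordinates. Take the orbits as cells. □

### 5.3. What a Window Can Reach

The following lemma extracts the structure that a window imposes on pointers.

**Lemma 3.** *Suppose that the nodes of a forest are ordered so that each non-root comes at most $h$ positions after its parent. Then the forest can be partitioned into downward paths, called spines, such that every downward path meets at most $h$ spines.*

*Proof.* Treat each tree separately, in the induced order. For $h=1$ it is a path. For $h\ge2$, take the path from the root to the last node as a spine, and delete it. This spine advances by at most $h$ positions at a time, so it has a node strictly between the ends of every remaining edge of length $h$. After the deletion all edges have length at most $h-1$, and induction applies. □

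A *run* is a sequence of consecutive nodes visited on one input. The *coverage* of a target by a run is the fraction of its list that the run hits.

**Lemma 4.** *Consider a run of at most $\Delta\le D^2$ nodes in a tree with window $h$. Up to an additive $2\varepsilon|\mathcal F|$, the total coverage of a family $\mathcal F$ of targets is at most:*

*(a) $2\Delta$, for any family.*

*(b) $2h+\Delta/\lambda_0$, if $\mathcal F$ has one target below each root of the feature forest.*

*(c) The quantity*

$$2h\,b^{m-i_0}+\frac{8\Delta}{\mu\,\kappa\,b^{g}},$$

*if $\mathcal F$ has one target below each vertex of level $m$. Here $i_0\ge0$ and $g\ge1$ are any integers with $\kappa:=m-i_0+1-hg>0$, and $\mu:=\min_{i_0\le i\le m}\lambda_ib^{i-m}$. The first term can be omitted if the run starts at the root of the Set-Tree.*

*Proof.* Fix the pairs $(Q_u,j_u)$ of the run and discard the nodes with $Q_u$ empty. At a cost of $\varepsilon$ per target, we may replace each list by a random trade and bound the expected number of targets hit. Call $u$ *compatible* with $\ell$ if $Q_u$ agrees with the point $y$ of that trade on all fixed features outside $P_\ell$. A node that hits the trade is compatible with $\ell$.

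For (a), suppose that $Q_u$ fixes $k$ private features. Each of the corresponding targets is compatible with probability at most $2^{1-k}$. At most one other target can be hit, through $j_u$. So the expected number hit by $u$ is at most $k2^{1-k}+1\le2$.

*Witnesses.* Let $f_i$ be the number of features of the level-$i$ vertex above $\ell$ that $Q_u$ fixes. Define the deficit

$$\rho_\ell(u)=\sum_{i=0}^H\max\{0,\lambda_i-f_i\}.$$

If $\rho_\ell(u)>0$, the fixed features together with $j_u$ cover at most half of some vertex above $\ell$. Then $u$ hits the trade with probability at most $D^{-5}$. At a further cost of $\varepsilon$ per target, it is enough to count the targets that have a *witness*, meaning a compatible node of deficit zero.

The pointers within the run form a forest. At most $h$ of its roots point to nodes before the run; call these *inherited*. The other roots receive the whole cube. Along each edge the cube shrinks by fixing at most one more feature. Hence the deficit is nonincreasing and drops by at most 1 per edge, and all ancestors of a compatible node are compatible.

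*A bound for one path.* Say that $u$ *touches* a vertex if $Q_u$ fixes one of its features. If $\rho_\ell(u)<\lambda_i$, then $u$ touches the level-$i$ vertex above $\ell$. Let $\mathcal F$ have one target below each level-$m$ vertex, and let $i\le m$. We claim the following for any downward path of pointers.

> (∗) The expected number of $\ell\in\mathcal F$ whose level-$i$ vertex is touched by a node of the path compatible with $\ell$ is at most $2b^{m-i}$.

Indeed, order the level-$i$ vertices by when the path first touches them, breaking ties arbitrarily. For a target below the $k$-th vertex, the first cube that touches that vertex must be compatible. This cube fixes at least $k-1$ features on which $y$ is uniform, so the probability is at most $2^{1-k}$. Summing over $k$ proves (∗).

*Part (b).* Here $m=0$. By (∗), inherited roots that are compatible with a target and already touch its level-0 vertex account for at most $2h$ targets in expectation. For any other target with a witness, at least $\lambda_0$ nodes of the run examine features of its level-0 vertex. There are at most $\Delta/\lambda_0$ such targets.

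*Part (c).* For each target with a witness, choose one and follow the pointer path from its root to it. If that root has deficit below $\lambda_{i_0}$, it is inherited and touches the level-$i_0$ vertex. By (∗), this case accounts for the first term.

For the other targets, partition the pointer forest by Lemma 3. Assign each level $i\in\{i_0,\dots,m\}$ to the spine on which the deficit first falls below $\lambda_i$. Let $g_{\ell,\pi}$ be the number of levels assigned to spine $\pi$; these levels are consecutive. Since the path meets at most $h$ spines,

$$\sum_\pi\sum_{t>g}\mathbf 1[g_{\ell,\pi}\ge t]\ \ge\ m-i_0+1-hg=\kappa.\tag{2}$$

Suppose that $g_{\ell,\pi}\ge t\ge2$, and let $i$ be the first level assigned to $\pi$. Then $|\pi|\ge\lambda_i-\lambda_{i+1}\ge\lambda_i/2$. So $i\ge i_\pi$, where $i_\pi$ is the least level from $i_0$ onwards with $\lambda_{i_\pi}\le2|\pi|$. It follows that a compatible node of $\pi$ has deficit below $\lambda_{i_\pi+t-1}$, and so touches the vertex at that level. By (∗), the expected number of such targets is at most

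$$2b^{m-i_\pi-t+1}\le\frac{2\lambda_{i_\pi}}{\mu\,b^{t-1}}\le\frac{4|\pi|}{\mu\,b^{t-1}}.$$

The sum over $t>g$ and over all spines is at most $8\Delta/(\mu b^g)$. By (2), dividing by $\kappa$ bounds the expected number of these targets. □

## 6. Lower Bounds

We first note a simple bound. The parity of $D$ features of a one-item record is computed at depth $D$. In a shallower tree each leaf indicator depends on fewer than $D$ features, so the tree is uncorrelated with this parity on a uniform item. This proves both theorems below whenever the claimed bound is $O(D)$. In particular, we may assume that $D$ is large.

### 6.1. Ensembles

**Theorem 4.** *There is a constant $c>0$ with the following property. For all $D\ge2$ and $h\ge1$, some Set-Tree $f$ of depth at most $D$, with values $\pm1$, is not the sign of any finite sum of trees with window $h$ and depth less than $c\,\Psi(D,h)$.*

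*Proof.* Use a feature forest with one root and $\lambda_i=b^{H-i}$, with one target at each of its $n=b^H$ leaves. Let $f$ read all the bits and return $(-1)^{\sum z_\ell}$. Its depth is $(2H+4)n$, which we require to be at most $D$. Neither $f$ nor the lists depend on $B$.

Let $g\ge1$ and $\kappa=H+1-hg>0$. Consider a tree $G$ with window $h$ and depth at most

$$T=n\,b^g\kappa/32\le D^2.$$

Apply Lemma 4(c) with $m=H$, $i_0=0$ and $\mu=1$. The total coverage on any input is at most $n/4+2\varepsilon n\le n/2$. So at least $n/2$ targets remain unexposed.

The tree $G$ is constant on each final cell of Lemma 2. The function $f$ has mean zero on that cell unless all unexposed targets are faulty throughout it. Therefore

$$|\mathbb E[Gf]|\le\|G\|_\infty\,2^n(2N/B)^{n/2}.\tag{3}$$

Suppose that a finite sum $F=\sum G_i$ of such trees has the sign of $f$. Since $F$ takes finitely many values, $Ff\ge\gamma$ for some $\gamma>0$. (If ties are given a fixed label, first add a small constant tree.) By (3),

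$$\gamma\le(8N/B)^{n/2}\sum_i\|G_i\|_\infty,$$

which fails for large $B$.

It remains to choose the parameters. Write $L=\log D$.

- If $h\le\sqrt L$, take $H=h$, $g=1$ and $b=\lfloor(D/(2h+4))^{1/h}\rfloor$. For large $D$ we have $b\ge\max\{2,h\}$, so rounding changes $b^{h+1}$ by a bounded factor. Thus $T=b^{h+1}/32=\Omega(D^{1+1/h}/h)$.
- If $\sqrt L<h\le L/4$, take $b=2$, the largest admissible $H$, and $g=\lfloor H/h\rfloor-1$. Then $2^H=\Theta(D/L)$, $g\ge1$, $\kappa\ge h$ and $L^{1/h}=O(1)$. Thus $T=\Omega(D^{1+1/h}h/L)$.
- If $h>L/4$, then $\Psi(D,h)=O(D)$. □

Note that (3) also applies to records of moderate size. With $B=8ND^2$ and fixed $h$, the records have polynomially many items. On them, the total weight $\sum_i\|G_i\|_\infty$ of a shallow ensemble must be at least $D^n$ times its margin, where $n=\Omega(D/h)$.

### 6.2. Single Trees

For single trees we let the bits already read determine which targets are read next. A restricted tree may respond by reading ahead for many possible futures at once. The construction makes this expensive at every distance.

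**Theorem 5.** *There is a constant $c>0$ with the following property. For all $1\le h\le D$, there are a Set-Tree $f$ of depth at most $D$ and a distribution on records of at most $D^{O(\log D)}$ items such that every tree with window $h$ and depth less than $cD^2/h$ differs from $f$ with probability at least $0.48$.*

*Proof.* Let $K=C_0h$ for a large absolute integer $C_0$. We may assume that $D\ge8K$, since otherwise $D^2/h=O(D)$.

*The function.* Use $K$ binary feature trees, with

$$\lambda_0=\lfloor D/(8K)\rfloor,\qquad \Lambda=\lambda_0/(12h),\qquad\lambda_i=\lfloor\Lambda\,2^{-i-i/(8h)}\rfloor\quad(i\ge1).$$

Let $H$ be the last index with $\lambda_H\ge1$. Then $\lambda_i\ge2\lambda_{i+1}$. Since $\sum_{i\ge1}2^{-i/(8h)}\le12h$, the forest owns at most $4K\lambda_0\le D/2$ features.

Fix a binary linear code of length $K$, dimension $h$ and distance at least $K/4$. It exists by the Gilbert–Varshamov bound. Its generator matrix maps $K$ bits to $h$ bits. If fewer than $K/4$ inputs are fixed and the rest are uniform, the image is uniform, because every nonzero codeword involves a free input.

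There are $R=\lfloor D/(4K)\rfloor$ rounds. Put $M=\lceil4\log D\rceil$. For each round $r$, feature tree $k$ and *address* in $\{0,1\}^M$, create a target. Attach it to the leaf of tree $k$ described by the first $H$ bits of the address, read from the root down.

In round $r$, the tree $f$ reads the $K$ targets with the current address. We call these the *true* targets of the round. It maps their bits to an $h$-bit *output* by the generator matrix. The first address is zero. Each later address is obtained by prepending the latest output and keeping the first $M$ bits. Finally, $f$ returns the first bit of the last output. Its depth is at most $D/2+2KR\le D$.

Draw the record by (1) with $B=200nN$. The event $\mathcal E$ that no target is faulty has probability at least $0.99$.

*Reading ahead is slow.* Put $\Delta=h\lambda_0$. Fix a run of at most $\Delta$ nodes, a round, and $j\ge1$. Let $m=(j-1)h$. Choose an address whose first $\min\{m,M\}$ bits are uniform and whose other bits are fixed. We claim that the expected total coverage of the $K$ targets with this round and address is at most

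$$\eta_j:=C_1h\,2^{-j/32}+3\varepsilon K,\tag{4}$$

where $C_1$ is absolute and does not depend on $C_0$. The additive errors in Lemma 4 contribute $2\varepsilon K$, and we omit them below.

Suppose that $m\le4H$. Put $g=\lfloor\min\{m,H\}/(4h)\rfloor$, so that $g\ge(j-1)/16-1$. If $g=0$, Lemma 4(b) gives $3h$.

If $g\ge1$, condition on the address bits after the first $m'=4hg$, and apply Lemma 4(c) at level $m'$ with $i_0=g$. Here $\kappa\ge h$ and $\mu\ge\frac12\Lambda\,2^{-m'-g/2}$. Dividing by the $2^{m'}$ choices of prefix gives

$$2h\,2^{-g}+192h\,2^{-g/2}.$$

Suppose instead that $m>4H$, so that $m\ge h$. Lemma 4(a) gives $2\Delta\,2^{-\min\{m,M\}}$. By the choice of $H$, we have $\Lambda<4^{H+1}\le4\cdot2^{m/2}$. Hence $\Delta=12h^2\Lambda\le48hm\,2^{m/2}$, and $2\Delta2^{-m}=O(h\,2^{-m/4})$. Also $2\Delta2^{-M}\le\varepsilon$. This proves (4).

*The frontier.* Consider a tree with window $h$, padded so that all its paths have $T$ nodes. A round is *open* when at least $K/4$ of its true targets are exposed. Let $o_r$ be the step at which round $r$ opens, or $\infty$ if it never does. Define

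$$a_0=0,\qquad a_r=\min\{o_r,\ a_{r-1}+\Delta\},\qquad \varphi(s)=\max\{r\le R:a_r\le s\}.$$

The *frontier* $\varphi$ is nondecreasing and starts at 0. If $\varphi(s-1)=p<R$, then $a_p<s\le a_p+\Delta$, and no round after $p$ is open before step $s$.

The *progress* on a target at step $s$ is the fraction of its list that is first hit at that step. For $p<r$, let $Y_{p,r}$ be the total progress on the true targets of round $r$ over the steps $s$ with $\varphi(s-1)=p$. We claim that

$$\mathbb E[Y_{p,r}\mathbf 1_{\mathcal E}]\le\eta_{r-p}.\tag{5}$$

Fix $s$. Condition on a cell of Lemma 2 after $s-1$ steps that meets $\mathcal E$, and on the bits of all targets in rounds up to $p$. This determines the progress on every target at step $s$, the first $p$ outputs, and whether $a_p<s\le a_p+\Delta$. The unexposed bits of later rounds remain independent and uniform.

Now take any candidate sequence of outputs for rounds $p+1,\dots,r-1$. It determines their true targets, and hence whether they are open. If none is open, the code makes the probability of this sequence exactly $2^{-h(r-p-1)}$.

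So the expected contribution of step $s$ to $Y_{p,r}$ is at most $\mathbf 1[a_p<s\le a_p+\Delta]$ times the progress on round $r$, averaged over all candidate sequences. Cells that miss $\mathcal E$ contribute nothing to (5). Sum over $s$. On each input the steps in $(a_p,a_p+\Delta]$ form a run, so (4) bounds the sum by $\eta_{r-p}$. This proves (5).

*The frontier moves slowly.* Suppose that the frontier moves from $p$ to $r$ at step $s$. Then $a_r=s$, and there are two cases.

If $s=a_{r-1}+\Delta$, the frontier has stayed at $r-1$ for $\Delta$ steps and now advances by one. Such moves contribute at most $T/\Delta$ in total.

If $s=o_r$, then $\sum_{p'\le p}Y_{p',r}\ge K/4$. Hence $r-p\le\frac4K\sum_{p'\le p}(r-p')Y_{p',r}$.

Each $r$ is the destination of at most one move. Adding the moves and using (5), we obtain

$$\mathbb E[\varphi(T)\mathbf 1_{\mathcal E}]\le\frac T\Delta+\frac{4R}K\sum_{j=1}^Rj\,\eta_j=\frac T\Delta+R\cdot O\!\left(\frac1{C_0}+\frac1D\right).$$

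Take $C_0$ large, recalling that $D\ge8C_0$. If $T\le\Delta R/100$, the right side is at most $0.02R$. Opening the last round forces $\varphi(T)=R$. By Markov's inequality, the probability that the last round opens or that $\mathcal E$ fails is at most $0.03$.

Finally, condition on a final cell that meets $\mathcal E$ and on the bits of all rounds before the last. The tree's answer is now fixed. If the last round is not open, the value of $f$ is uniform. So the tree errs with probability at least $0.97/2$. Since $\Delta R=\Omega(D^2/h)$, the theorem follows. □

By averaging, Theorem 5 also applies to a forest in which at least two thirds of the trees vote correctly on every record.

## 7. Conclusions

We determined the worst-case depth cost of the attention window in Set-Trees. For a single tree, every fixed window has a quadratic cost, and widening the window gives only a proportional saving. For sums of trees, each added ancestor lowers the exponent, and a logarithmic window costs a constant factor. Two ancestors come within a logarithmic factor of this if they are spaced apart.

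These results concern representation, and the ensembles use one tree per leaf of the original. They do not show what greedy training will find, so spaced look-backs remain to be tested empirically. We also leave open the optimal ensemble depth when the size of a record is capped in advance and the weights are unrestricted.

## References

Bechler-Speicher, M., Globerson, A., and Gilad-Bachrach, R. TREE-G: Decision trees contesting graph neural networks. In *AAAI Conference on Artificial Intelligence*, 2024. arXiv:2207.02760.

Beltagy, I., Peters, M. E., and Cohan, A. Longformer: The long-document Transformer. *arXiv:2004.05150*, 2020.

Chor, B., Goldreich, O., Håstad, J., Friedman, J., Rudich, S., and Smolensky, R. The bit extraction problem or t-resilient functions. In *Symposium on Foundations of Computer Science*, 1985.

Ershov, A. P. On programming of arithmetic operations. *Communications of the ACM*, 1(8), 1958.

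Frankl, P. and Pach, J. On the number of sets in a null t-design. *European Journal of Combinatorics*, 4, 1983.

Griewank, A. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1, 1992.

Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., and Turán, G. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46, 1993.

Hirsch, R. and Gilad-Bachrach, R. Trees with attention for set prediction tasks. In *International Conference on Machine Learning*, PMLR 139, 2021.

Matias, Y. and Porat, E. Efficient pebbling for list traversal synopses. *arXiv:cs/0306104*, 2003.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Paterson, M. S. and Hewitt, C. E. Comparative schematology. In *Project MAC Conference on Concurrent Systems and Parallel Computation*, 1970.

Sleator, D. D. and Tarjan, R. E. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.
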